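# Differentiable hierarchies escape the curse of dimensionality in deep convolutional teacher-student scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep convolutional networks are thought to succeed because their tasks are hierarchies of local functions. We determine how many examples such tasks require, and whether they can be learnt efficiently, in a teacher-student model. The teacher composes Gaussian random fields of $t$ variables and smoothness exponent $\alpha$ along a tree of depth $L$, with or without weight sharing. For noiseless labels and $\alpha\le t$, we prove that the best learning curve $\epsilon\sim P^{-\beta}$ has $\beta=(\alpha/t)\min(1,\alpha/2)^{L-1}$. The exponent $\alpha/t$ of a single layer thus survives at any depth when the constituents are differentiable, whereas depth restores the curse of dimensionality when $\alpha<2$. Our main result is that, for $\alpha>2$ and filters of size at least three, an explicit student comes arbitrarily close to the optimal exponent in polynomial time, with a prefactor polynomial in the input dimension $d$. It sees only random inputs and their final labels. By contrast, every kernel student has $\beta=O(1/d)$ on the same task.

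## 1 Introduction

The test error of Convolutional Neural Networks (CNNs) often decays as a power of the number $P$ of examples, $\epsilon(P)\sim P^{-\beta}$. For a generic function of $d$ variables with limited smoothness, $\beta$ is of order $1/d$. Measured exponents are far larger [1]. A long-standing explanation is that real tasks are compositional: large features are built from a few smaller ones, which are in turn built from smaller ones [2].

Favero, Cagnetta and Wyart [3] made this idea quantitative for one layer. Their teacher is a sum of Gaussian random fields, each of smoothness exponent $\alpha$ and acting on a patch of $t$ inputs. For a kernel student with the right filter size and noiseless labels, they predict $\beta=\alpha/t$, regardless of $d$ and of weight sharing. They left open the extension to hierarchical teachers. They later found that the hierarchical teacher given by an infinitely wide deep CNN is cursed for every student [4].

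We study the hierarchy obtained by feeding the fields of [3] into one another. Each node $v$ of a tree computes a hidden variable from those of its children $v1,\dots,vs$,

$$z_v=g_v(z_{v1},\dots,z_{vs}).\tag{1}$$

The leaves hold the input and the root gives the label. The target is no longer Gaussian, its hidden variables are never observed, and fitting it is a nonconvex problem. We ask which exponent is possible, and whether it can be reached efficiently as the depth and the dimension grow together.

### 1.1 Our contributions

- We compute the optimal exponent, $\beta^*=(\alpha/t)\min(1,\alpha/2)^{L-1}$, for all $\alpha\le t$ (Theorem 3.1). Weight sharing does not change it at any depth.
- For $\alpha>2$ and $s\ge3$, we give a polynomial-time student with error $\mathrm{poly}(d)\,P^{-\beta}$ for any $\beta<\min(\alpha/t,1)$ (Theorem 4.1). This is our main result. It holds uniformly in the depth, which is logarithmic in $d$.
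- We prove that every hidden variable of a random teacher leaves a signature of inverse-polynomial size in the label (Lemma 4.2). No correlation or identifiability hypothesis is assumed.
- We show that all kernel students, including deep CNNs in the lazy regime, have $\beta=O(1/d)$ (Theorem 5.1).

### 1.2 Related work

Compositional functions can be approximated [2] and estimated [5, 6] at rates set by the dimension of their constituents. Schmidt-Hieber [5] found the minimax rate for noisy labels, and the factor $\min(1,\alpha/2)^{L-1}$ is the analogue of his effective smoothness. Eq. (1) is a deep Gaussian process [7], a class of priors whose posterior contraction is studied in [8]. These results rest on global risk minimisation or exact Bayesian inference, and do not provide an efficient algorithm. Gaussian process regression is suboptimal on compositional classes in the worst case [9]. Noiseless rates for kernel regression are obtained in [10].

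Efficient learning at large depth is best understood for discrete variables. Examples are read-once formulas [11], generative trees [12], Boolean trees under a local correlation assumption [13], and the Random Hierarchy Model [14], recently proved to be learnable by layerwise training [15]. Other guarantees concern specific polynomial hierarchies [16, 17] or use labels for the intermediate features [18]. We are not aware of an earlier guarantee for nonparametric real-valued hierarchies that is polynomial in $d$ at logarithmic depth and reaches the noiseless exponent.

Several of our tools are borrowed. Grouping patches by their correlation with the label is the mechanism of [13, 14, 15]. The use of randomness to exclude degenerate targets is in the spirit of smoothed analysis [19]. We also use generic embeddings [20], adaptive piecewise polynomials [21], their adaptivity to manifolds [22], outlier removal [23], and iterated Monte Carlo estimation of residuals [24, 25].

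## 2 Setup

**Gaussian constituents.** Fix a filter size $s\ge2$ and a number of channels $m\ge1$, and put $t=sm$. A *constituent* is a random map $g:\mathbb R^t\to\mathbb R^m$ whose components are independent, centred, stationary Gaussian fields with covariance $\mathcal C$. We assume that the spectral density of $\mathcal C$ lies between two positive multiples of $(1+|k|)^{-(t+\alpha)}$, with $\alpha>0$. This is the decay considered in [3]. It covers all Matérn kernels, with $\alpha=1$ for the Laplacian kernel. Constituents are continuously differentiable when $\alpha>2$.

**Definition 2.1 (hierarchical teacher).** Take the complete $s$-ary tree with leaves at level $0$ and root at level $L$. The input $x$ is uniform on $[0,1]^d$, with $d=ms^L$, and each leaf holds $m$ of its coordinates. Write $x_v$ for the coordinates below a node $v$. Set $z_v=x_v$ at the leaves and define the other $z_v\in\mathbb R^m$ by Eq. (1). The target $f^*(x)$ is the first component of $z_{\rm root}$. Constituents on different levels are independent. Within a level they are either independent (*local* teacher) or equal (*convolutional* teacher).

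All our results hold for both kinds of teacher.

**Students and learning curves.** A student knows the tree, $\mathcal C$ and the input distribution. It receives $P$ independent examples $(x^\mu,f^*(x^\mu))$ and returns a predictor $f$, whose error is

$$\epsilon(f)=\mathbb E_x\big[(f(x)-f^*(x))^2\big].$$

The student *achieves* $\beta$ if $P^\beta\epsilon\to0$ in probability as $P\to\infty$. Probabilities refer to the teacher, the examples and the student's own randomness. We therefore describe the typical error, whereas [3] considers its mean. The optimal exponent $\beta^*$ is the supremum of the exponents achieved by any student. Running time counts arithmetic operations.

## 3 Optimal learning curves for hierarchical teachers

**Theorem 3.1.** *For all $s\ge2$, $m\ge1$, $L\ge1$ and $0<\alpha\le t$,*

$$\beta^*=\frac{\alpha}{t}\,\min\Big(1,\frac\alpha2\Big)^{L-1}.\tag{2}$$

For $2\le\alpha\le t$, the one-layer law of [3] holds at every depth. For $\alpha<2$, the exponent vanishes as a power of $d$. Laplacian constituents on a binary tree give exactly $\beta^*=1/d$, the exponent of a Laplacian field with no structure at all.

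The proof is in Appendix B. The examples leave each first-layer field undetermined by about $P^{-\alpha/(2t)}$ between neighbouring training patches. Each later layer raises this uncertainty to the power $\min(1,\alpha/2)$. Exhaustive search for a compositional function that fits the data matches the resulting bound.

## 4 Learning curves in polynomial time

**Theorem 4.1.** *Let $s\ge3$, $\alpha>2$ and $0<\beta<\min(\alpha/t,1)$. There is a constant $C$, depending only on $s,m,\beta$ and $\mathcal C$, and a student with the following property. For every depth $L$, every $\eta\in(0,1/2)$ and every $P\ge2$, it runs in time $(dP/\eta)^C$ and, with probability at least $1-\eta$,*

$$\frac{\epsilon}{\operatorname{Var}_x f^*}\le\Big(\frac d\eta\Big)^{C}P^{-\beta}.\tag{3}$$

By Theorem 3.1, the range of $\beta$ is optimal, up to its endpoint, when $2<\alpha\le t$. The error is normalised, so the bound remains meaningful if a deep teacher has small variance.

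The theorem also holds if arbitrary fixed functions, bounded in $C^{\lceil\alpha/2\rceil}(\mathbb R^t)$ by a constant, are added to the constituents. The proof is unchanged, with $C$ depending on that constant. Every such hierarchy therefore becomes efficiently learnable after a random perturbation of constant size.

### 4.1 Identifiability of the hidden variables

Fix a non-integer $r$ with $\max(1,\beta t/2)<r<\min(\alpha,t)/2$. Put $B_v=2$ at the leaves and, at the other nodes,

$$R_v=\max_iB_{vi},\qquad B_v=2+\|g_v\|_{C^r([-R_v,R_v]^t)}.$$

Then $z_v$ lies in $D_v=[-B_v,B_v]^m$, at distance at least $1$ from its boundary. Let $W_v$ be the largest product of the numbers $10sB_u$ along a path from a leaf up to $v$.

Let $F_v(a)$ be the mean label when $z_v$ is overwritten by $a\in D_v$. If $v$ has parent $p$, let $U_v$ collect the hidden variables of its siblings. Writing the slot of $v$ first, define on $[-R_p,R_p]^t$

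$$G_v(a,u)=F_p(g_p(a,u)).$$

Disjoint subtrees have independent inputs. Hence $\mathbb E[f^*\mid x_p]=G_v(z_v,U_v)$ and $F_v(a)=\mathbb E_x\,G_v(a,U_v)$.

**Definition 4.1 (regular teacher).** A teacher is $\kappa$-*regular* if $W_{\rm root}\le\kappa$ and, for every node $v$ other than the root, $\|G_v\|_{C^r}\le\kappa$ and

$$\mathbb P_x\Big(|G_v(a,U_v)-G_v(b,U_v)|\ge\frac{|a-b|}{\kappa}\Big)\ge\frac1\kappa\qquad\text{for all }a,b\in D_v.\tag{4}$$

**Lemma 4.2.** *For some $\kappa=(d/\eta)^C$, with probability at least $1-\eta$ the teacher is $\kappa$-regular and $\operatorname{Var}_xf^*\ge1/\kappa$.*

The proof is in Appendix C. Its starting point is that the *mean* of a hidden variable is linear in the last field applied. A difference of means therefore shrinks only by a Gaussian factor at each level, and by $e^{-O(L)}=d^{-O(1)}$ overall.

### 4.2 The student

**Lemma 4.3.** *There is a student which, given $\kappa\ge d/\eta$ and $P\ge2$ examples from any $\kappa$-regular teacher, runs in time $(\kappa P)^C$ and has $\epsilon\le\kappa^CP^{-2r/t}\log^2P$ with probability at least $1-\eta$.*

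Since $2r/t>\beta$, Theorem 4.1 follows from the two lemmas applied with $\eta/2$. The student, analysed in Appendix D, has three stages.

1. **Tokens.** From the leaves upwards, it merges patches that have the same effect on the label in all frequent contexts. This yields discrete tokens that locate each $z_v$ coarsely.
2. **Probes.** From the tokens of the siblings it builds a function $\psi_v$ such that $\mathbb E[f^*\psi_v\mid x_v]$ is a smooth local parametrisation of $z_v$. Each hidden variable now has a noisy label of its own.
3. **Refinement.** It regresses these labels level by level with piecewise polynomials. It then repeats the regression, using the examples only for the residual of the previous predictor. The noise shrinks with the error, which gives the noiseless exponent.

The main difficulty is that recovering $z_v$ from its effect on the label can amplify errors by $\kappa$. Paying this at every level would cost $\kappa^L=d^{O(\log d)}$. We arrange that the factor $\kappa$ multiplies only newly made errors and higher-order terms, while inherited errors grow by $O(B_v)$ per level.

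## 5 Learning curves of kernel students

A kernel predictor lies in the span of $P$ functions determined by the training inputs, whatever the ridge. This alone prevents it from exploiting the hierarchy.

**Theorem 5.1.** *Let $\alpha>2$ and $L\ge2$. Suppose that the predictor lies in a subspace of $L^2([0,1]^d)$ which has dimension at most $P$ and is independent of the teacher. Then every exponent achieved by the student satisfies*

$$\beta\le\frac{t+\alpha}{d}\,\max\Big(2,\frac{\alpha}{\alpha-2}\Big).$$

The proof is in Appendix E. The bound applies even to the exact covariance kernel of $f^*$.

## 6 Conclusions and future work

A random hierarchy of differentiable local functions can be learnt with the exponent of one of its constituents, at a cost polynomial in the input dimension. As in the shallow model of [3], weight sharing does not affect the exponent. Depth adds two requirements: the constituents must not be rough, and the student must learn its features.

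Our student is not gradient descent, and the constant $C$ in Eq. (3) is large. We assume a known tree, nonoverlapping patches and independent inputs. We have not determined the optimal exponent for $\alpha>t$, nor an efficient student for $s=2$ or $\alpha\le2$. The most interesting remaining question is whether a CNN trained end to end follows Eq. (2).

# Supplementary Material

## A Preliminaries

Throughout, $r<\alpha/2$ is a positive non-integer. For $r>1$ put $\gamma=\min(1,r-1)$. We normalise the Hölder norm $\|\cdot\|_{C^r}$ so that it bounds the supremum of a map and, for $r>1$, its Lipschitz constant and the $\gamma$-Hölder constant of its derivative. The least singular value is denoted $\sigma_{\min}$. Constants $C$ may change from line to line, and they may depend on $L$ only in Appendices B and E. We use five standard facts.

**(F1) Splitting a field.** The reproducing kernel Hilbert space $\mathcal H$ of $\mathcal C$ is the Sobolev space $H^{(t+\alpha)/2}(\mathbb R^t)$, with an equivalent norm. Let $g$ be one component of a constituent and $Z$ a closed set, possibly empty. Suppose that $\phi_1,\dots,\phi_n\in\mathcal H$ vanish on $Z$ and $\sum_j\|\phi_j\|_{\mathcal H}^2\le1$. Then, conditionally on $g|_Z$,

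$$g\overset{\rm law}=g_0+\sum_j\xi_j\phi_j,$$

where the $\xi_j$ are standard Gaussians independent of each other and of $g_0$. Indeed, the conditional covariance is the reproducing kernel of $\{\phi\in\mathcal H:\phi|_Z=0\}$, which dominates $\sum_j\phi_j\otimes\phi_j$. The $\phi_j$ may depend on $g|_Z$ and on anything independent of $g$.

Fix a smooth $\chi$ equal to $1$ on $[-1,1]^t$ and supported in $[-2,2]^t$. The *bump* of width $w\le1$ at $u_0$ is $\chi(3\sqrt t\,(u-u_0)/w)$. Its $\mathcal H$-norm is at most $Cw^{-\alpha/2}$, also after multiplication by a unit linear form in $u-u_0$. With these products as the $\phi_j$, (F1) shows that the first derivatives of $g$ at $n$ points, pairwise $w$ apart, contain independent Gaussian noise of standard deviation $w^{\alpha/2}/(C\sqrt n)$.

**(F2) Growth.** The variable $N=\sup_{R\ge2}R^{-1/(2s)}\big(2+\|g\|_{C^r([-R,R]^t)}\big)$ has finite moments of all orders. By Kolmogorov's continuity theorem this is true of the $C^r$ norm on a fixed cube. Stationarity then gives $\mathbb EN^q\le C_q\sum_{j\in\mathbb Z^t}(1+|j|)^{-q/(2s)}$, which is finite for large $q$.

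**(F3) Small balls.** Let $\Xi$ be a standard Gaussian square matrix of fixed size. Uniformly in the matrix $A$,

$$\mathbb P(\sigma_{\min}(A+\Xi)\le\zeta)\le C\zeta,\qquad\mathbb E|\det(A+\Xi)|^{-1/2}\le C.$$

Both follow by considering the distance of each row to a span of other rows.

**(F4) Inverse function theorem.** Let $r>1$, $\kappa\ge2$, and let $h$ have $C^r$ norm at most $\kappa$ on the ball $B(u,1/\kappa)$. Suppose that $A=Dh(u)$ is square, with $\sigma_{\min}(A)\ge1/\kappa$. Then for $\rho\le\kappa^{-C}$ we have $\|A^{-1}Dh-I\|\le1/2$ on $B(u,\rho)$. Hence $h$ is injective there, its image contains $B(h(u),\rho/(2\kappa))$, and the inverse has $C^r$ norm at most $\kappa^C$ on the latter ball. If $A$ is only surjective, we apply this to $h$ completed by the orthogonal projection onto $\ker A$.

**(F5) Nets.** Let $Y\ge0$ be a random function on a subset of $[-\kappa,\kappa]^n$ which is $\gamma$-Hölder with constant $\kappa$ on an event $\mathcal E$. Suppose that $\mathbb P(Y(\theta)\le\zeta)\le(\kappa\zeta)^K$ for all $\theta$ and $\zeta$, where $K\ge1+n/\gamma$. Then $\mathbb P(\mathcal E,\ \inf Y\le\zeta)\le\kappa^C\zeta$. This is a union bound over a net of mesh $(\zeta/\kappa)^{1/\gamma}$.

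In Appendices C and D we fix $K=\lceil6m/\gamma\rceil+1$.

## B Proof of Theorem 3.1

Write $\beta_0$ for the right-hand side of Eq. (2).

**No student exceeds $\beta_0$.** Let $Z\subset\mathbb R^t$ consist of the first-layer patches of all training inputs, so that $|Z|\le dP$. Condition on the training inputs, the student's randomness, the layers above the first, and the values of the first-layer fields on $Z$. This determines the predictor $f$. Resample the first layer from its conditional law, and call the resulting target $f'$. Since $f^*$ and $f'$ are conditionally independent and identically distributed, Jensen's inequality gives

$$\mathbb P(\|f-f^*\|_2\le\zeta)^2\le\mathbb P(\|f^*-f'\|_2\le2\zeta).\tag{S1}$$

We bound the right-hand side without this conditioning. Fix $\eta>0$, take a fresh input $x$, and put $w=\frac12(\eta/(dP))^{1/t}$. With probability at least $1-\eta$, the first patch of $x$ is at distance at least $w$ from $Z$. By (F1) with a bump, the two values of the corresponding hidden variable then differ by at least $\eta w^{\alpha/2}$, except with probability $C\eta$.

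For any two points $u,u'$, the increment $g(u)-g(u')$ of a component is Gaussian with standard deviation at least

$$C^{-1}\min(1,|u-u'|)^{\min(1,\alpha/2)}.$$

This follows from (F1), with a bump for the power $\alpha/2$ and with a linear function times $\chi(\cdot-u)$ for the power $1$. Each upper layer is independent of both copies of the layers below it, so the bound applies successively along the path to the root.

It follows that $|f^*(x)-f'(x)|^2\ge c_\eta P^{-\beta_0}$ with probability at least $1-C\eta$, where $c_\eta>0$ does not depend on $P$. By Markov's inequality, with probability at least $1-2C\eta$ this holds for half of all $x$. Then $\|f^*-f'\|_2^2\ge c_\eta P^{-\beta_0}/2$. By Eq. (S1), $P^{\beta_0}\epsilon$ is bounded away from zero in probability.

**Every $\beta<\beta_0$ is achieved.** Let $M=\log P$. Let $\mathcal F$ be the set of compositions (1) whose constituents have $C^r$ norm at most $M$ on $[-M,M]^t$. By (F2), $f^*\in\mathcal F$ with probability tending to one.

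The admissible constituents have a $\zeta$-net, in supremum norm, of log-size at most $M^C\zeta^{-t/r}$ [26]. Changing all constituents by $\zeta\le1$ changes the composition by at most $M^C\zeta^{\min(1,r)^{L-1}}$. Hence $\mathcal F$ has $\zeta$-nets $\mathcal N_\zeta\subset\mathcal F$ with

$$\log|\mathcal N_\zeta|\le M^C\zeta^{-p},\qquad p=\frac{t}{r\min(1,r)^{L-1}}>2.$$

The student returns any $f\in\mathcal N_{1/P}$ that fits all labels within $1/P$.

Consider the dyadic scales $\zeta\in[1/P,2M]$. By a union bound, the following holds at all of them with probability $1-O(P^{-1}\log P)$. Every $h\in\mathcal N_\zeta$ that fits all labels within $2\zeta$ satisfies

$$\mathbb P_x(|h-f^*|>2\zeta)\le\frac{\log|\mathcal N_\zeta|+\log P}{P}.$$

Applying this to the net point closest to $f$ gives $\mathbb P_x(|f-f^*|>3\zeta)\le M^C\zeta^{-p}/P$. Since $p>2$,

$$\epsilon\le CP^{-2}+C\sum_\zeta\zeta^2\min\big(1,M^C\zeta^{-p}/P\big)\le M^{C'}P^{-2/p}.$$

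Finally, $2/p\to\beta_0$ as $r\uparrow\alpha/2$. ∎

## C Proof of Lemma 4.2

Here "poly" denotes a deterministic bound $(d/\eta)^C$. A quantity is *sizeable* if it is at least $1/\mathrm{poly}$. An event is *likely* if it fails with probability $O(\eta/d)$. There are fewer than $2d$ nodes, so it suffices to show that the required properties are likely at each node, and then to rescale $\eta$.

**Lemma C.1.** *It is likely that, on every path from a leaf to the root, the product of $B_vR_v$ over its internal nodes is at most poly.*

*Proof.* Let $N_v\ge1$ be the variable of (F2) for $g_v$, with $N_v=2$ at the leaves. Then

$$\log B_v\le\log N_v+\frac1{2s}\sum_i\log B_{vi}.$$

Iterating bounds $\log B_v$ by a weighted sum of the $\log N_u$, in which the nodes $j$ levels below $v$ have total weight $2^{-j}$. Since $R_v\le\prod_iB_{vi}$, the product in the statement is bounded by one with at most $s+1$ factors $B_u$ per level. It is therefore at most $\prod_uN_u^{q_u}$, with deterministic $q_u\ge0$ summing to at most $2s+2$ on each level.

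Hölder's inequality within levels and independence between levels bound its expectation by $C^L=d^{O(1)}$. Markov's inequality and a union bound over the paths conclude. ∎

Call this event $\mathcal E$. On $\mathcal E$ we have $W_{\rm root}\le\mathrm{poly}$. The chain rule gives $\|F\circ g\|_{C^r}\le C\|F\|_{C^r}(1+\|g\|_{C^r})^{\lceil r\rceil}$. Applied from the top down, it bounds the $C^r$ norms of all $F_v$ and $G_v$ by poly. The same holds for the map from one leaf to any ancestor, with the other leaves fixed.

**Lemma C.2 (the mean label is nowhere flat).** *Fix a node $v$ and a deterministic sizeable $\lambda$. It is likely that every ball of radius $\lambda$ in $D_v$ contains a point where $|\nabla F_v|$ is sizeable.*

*Proof.* At the root, $F_v(a)=a_1$. Otherwise let $v=v_\ell,\dots,v_L$ be the path to the root. Fix $a\ne b$ and work on the event $a,b\in D_v$, which depends only on the levels up to $\ell$. Let $\Delta_k\in\mathbb R^m$ be the difference between the means of $z_{v_k}$ when $z_v$ is overwritten by $a$ and by $b$. Thus $\Delta_\ell=a-b$, and the first component of $\Delta_L$ is $F_v(a)-F_v(b)$.

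Condition on the levels below $k$ and put $R=R_{v_k}$. Then $\Delta_k=\int g_{v_k}\,d\nu$ for a fixed signed measure $\nu$ on $[-R,R]^t$. If $u_i$ is the slot of $v_{k-1}$, then $\int u_i\,d\nu=\Delta_{k-1}$. For $e=\Delta_{k-1}/|\Delta_{k-1}|$, the function $\phi(u)=(e\cdot u_i)\chi(u/R)$ satisfies

$$\int\phi\,d\nu=|\Delta_{k-1}|,\qquad\|\phi\|_{\mathcal H}\le CR^{1+t/2}.$$

By (F1) and the scalar case of (F3), the conditional expectation of $|(\Delta_k)_1|^{-1/2}$ is at most $CR^t|\Delta_{k-1}|^{-1/2}$. Iterating,

$$\mathbb E\Big[\mathbf 1\{a,b\in D_v\}\,|F_v(a)-F_v(b)|^{-1/2}\prod_{k>\ell}R_{v_k}^{-t}\Big]\le C^L|a-b|^{-1/2}.$$

Hence $\mathbb P\big(\mathcal E,\ a,b\in D_v,\ |F_v(a)-F_v(b)|\le\zeta|a-b|\big)\le\mathrm{poly}\cdot\zeta^{1/2}$. Take a union bound over neighbouring points of a grid of mesh $\lambda/C$ in $[-\mathrm{poly},\mathrm{poly}]^m$, and apply the mean value theorem. ∎

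**Lemma C.3 (hidden variables are spread out).** *It is likely that the law of $z_v$ dominates a sizeable multiple of Lebesgue measure on some cube of sizeable side.*

*Proof.* Choose a leaf $j$ below $v$. For fixed $x$, the Jacobian $J(x)=\partial z_v/\partial x_j$ is a product of one $m\times m$ block per level. Given the lower levels, each block contains independent Gaussian noise of constant size, by (F1). Hence $\mathbb E|\det J(x)|^{-1/2}\le C^L$ by (F3).

Integrating over $x$, it is likely that $|\det J(x)|$ is sizeable for half of the inputs with $x_j\in[1/4,3/4]^m$. On $\mathcal E$, so is $\sigma_{\min}(J(x))$. For each such input, (F4) shows that the law of $z_v$ given the other leaves dominates a sizeable multiple of Lebesgue measure on a ball of sizeable radius.

Each of these balls contains a cell of a fixed grid with poly many cells. One cell therefore serves for a sizeable fraction of the values of the other leaves. ∎

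At the root this gives $\operatorname{Var}_xf^*\ge1/\mathrm{poly}$. It remains to prove Eq. (4).

**Lemma C.4.** *For each node $v$ other than the root, it is likely that Eq. (4) holds with $\kappa=\mathrm{poly}$.*

*Proof.* Let $p$ be the parent of $v$, and write $g=g_p$, $F=F_p$ and $G=G_v$. With weight sharing, $F$ depends on $g$. We therefore establish properties of $g$ alone and combine them deterministically with Lemma C.2.

Let $\mathcal U$ be the product of the cubes given by Lemma C.3 for the siblings of $v$. Both $\mathcal U$ and $D_v$ are determined by the levels below $p$, so they are independent of $g$. Since $s\ge3$, there are at least two siblings. Until the last step, freeze all but two of them at the centres of their cubes, so that $u\in\mathbb R^{2m}$.

*Step 1: transversality.* Let $J_{ab}(u)$ be the $2m\times2m$ Jacobian of $u\mapsto(g(a,u),g(b,u))$, and fix a sizeable $\rho$. We claim that the following is likely: for all $a,b\in D_v$ with $|a-b|\ge\rho$, there is a point in the central half of $\mathcal U$ at which $\sigma_{\min}(J_{ab})$ is sizeable.

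Choose $K$ central points $u^1,\dots,u^K$ with sizeable separation. By (F1), the matrices $J_{ab}(u^k)$ contain independent Gaussian noise of sizeable strength. By (F3),

$$\mathbb P\Big(\max_k\sigma_{\min}(J_{ab}(u^k))\le\zeta\Big)\le(\mathrm{poly}\cdot\zeta)^K.$$

The claim follows from (F5) with parameter $(a,b)$.

*Step 2: nearby pairs.* Apply Step 1 with $\rho=1$. For every $a$, the map $g(a,\cdot)$ then has a surjective derivative, with sizeable $\sigma_{\min}$, at some central point. Apply (F4) to its level set through that point. We obtain a sizeable $\lambda$ such that, on a likely event, the following statement $\mathcal S_a$ holds for all $a\in D_v$.

> There are points $w^1,\dots,w^K\in\mathcal U$, at distance at least $\lambda$ from each other and from the boundary, at which $g(a,\cdot)$ takes the same value and $\sigma_{\min}(D_ug(a,\cdot))\ge\lambda$.

For fixed $a$, the event $\mathcal S_a$ depends only on the slice $g(a,\cdot)$. Choose the $w^j$ as measurable functions of this slice, and condition on it. For a unit vector $e\in\mathbb R^m$, multiply a bump at $(a,w^j)$ by the linear form $(a',u)\mapsto e\cdot(a'-a)$. The product vanishes on the slice. So (F1) gives, for every unit vector $e'\in\mathbb R^m$,

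$$\mathbb P\Big(\mathcal S_a,\ \max_j|e'\cdot D_ag(a,w^j)e|\le\zeta\Big)\le(\mathrm{poly}\cdot\zeta)^K.$$

Take nets of mesh $\zeta^{2/\gamma}$ for $a$, $e$ and $e'$. Their product has at most $\mathrm{poly}\cdot\zeta^{-6m/\gamma}$ points. For a small enough sizeable $\zeta$, it is thus likely that the maximum exceeds $\zeta$ at every net point.

Now let $a$ and $e$ be arbitrary. Let $a_0$ be the net point closest to $a$, with its points $w^j$ and common value $z_0=g(a_0,w^j)$. By Lemma C.2, some $z$ within $\zeta^{2/\gamma}$ of $z_0$ has sizeable $|\nabla F(z)|$. By (F4), there are $\tilde w^j\in\mathcal U$ within $\mathrm{poly}\cdot\zeta^{2/\gamma}$ of $w^j$ with $g(a,\tilde w^j)=z$. Put $e'=\nabla F(z)/|\nabla F(z)|$. Hölder continuity gives, for some $j$,

$$|e'\cdot D_ag(a,\tilde w^j)e|\ge\zeta-\mathrm{poly}\cdot\zeta^2.$$

The factors poly in this paragraph do not depend on $\zeta$, so we may choose $\zeta$ to make the right-hand side at least $\zeta/2$. Hence the derivative $\partial_eG(a,\tilde w^j)$ in the first argument has sizeable modulus.

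Take $e=(b-a)/|b-a|$ and use the Hölder continuity of $DG$. We obtain a sizeable $\rho$ such that, whenever $0<|a-b|\le\rho$, the quotient

$$H_{ab}(u)=\frac{G(a,u)-G(b,u)}{|a-b|}$$

has sizeable modulus somewhere in $\mathcal U$.

*Step 3: distant pairs.* Apply Step 1 with this $\rho$, and let $|a-b|\ge\rho$. Then $\sigma_{\min}(J_{ab})$ is sizeable on a ball of sizeable radius well inside $\mathcal U$. By (F4), the image of this ball under $g(a,\cdot)$ contains a ball of sizeable radius. By Lemma C.2, $|\nabla F(g(a,u))|$ is sizeable at some $u$ in the first ball. At that point,

$$\nabla H_{ab}(u)=\frac{1}{|a-b|}\,J_{ab}(u)^{\top}\begin{pmatrix}\nabla F(g(a,u))\\-\nabla F(g(b,u))\end{pmatrix}$$

has sizeable norm. This gradient is Hölder with constant poly, so a short step along it changes $H_{ab}$ by a sizeable amount. Thus $|H_{ab}|$ is sizeable at one end of the step.

*Step 4: from a point to a probability.* Unfreeze the other siblings. The function $H_{ab}$ is an average of first derivatives of $G$, so it is $\gamma$-Hölder with constant $\|G\|_{C^r}$, uniformly in $a\neq b$. It therefore keeps a sizeable modulus on a subset of $\mathcal U$ of sizeable volume. The siblings are independent, so by Lemma C.3 this subset has sizeable probability. ∎

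This completes the proof of Lemma 4.2.

## D Proof of Lemma 4.3

The teacher is now fixed and $\kappa$-regular, and "poly" means $\kappa^C$. We may assume that $\kappa$ exceeds any given constant. Since $|f^*|\le\kappa$, the zero predictor suffices when $P\le\mathrm{poly}$, so we may assume that $P$ exceeds any given power of $\kappa$. Each stage uses fresh examples and fails with probability $O(\eta)$. We ignore the resulting constant factors in $P$ and $\eta$.

### D.1 Tokens

**Lemma D.1.** *There is a constant $C_1$ with the following property. Let $\rho\le\kappa^{-5/\gamma}$, $M\ge\rho^{-C_1}$ and $P\ge\rho^{-C_1-1}M$. In time $P^C$ one can compute maps $c_v(x_v)\in\{1,\dots,n\}\cup\{\perp\}$, for all $v$ other than the root, with $n\le\rho^{-C_1}$. At an internal node, $c_v$ is a function of the $c_{vi}$, and equals $\perp$ if one of them does. With probability at least $1-\eta$:*

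- *for each token $c\neq\perp$ in use at $v$, there is a point $a_c$ in the convex hull of the range of $z_v$ such that $|z_v-a_c|\le\rho$ on $\{c_v=c\}$;*
- *each such token has probability at least $M/P$;*
- *the probability that some node carries $\perp$ is at most $\rho^{-C_1}M/P\le\rho$.*

*Proof.* Put $\delta=\rho/\kappa^3$, $n=\lceil\kappa^3/\delta\rceil^m$ and $p_0=1/(8\kappa n^{s^2})$. At the leaves, the tokens are the cells of a regular grid of diameter at most $\delta$. We proceed upwards, with $P'=\lfloor P/L\rfloor$ fresh examples per level. We show inductively that the tokens at $v$ have radius at most $3\kappa\delta W_v$, which is at most $\rho$.

*Construction.* A *word* $Q$ at $v$ is a tuple of tokens of its children, none equal to $\perp$. A *context* $Q'$ is a tuple of words at the siblings of $v$. We identify both with events. They are independent.

Retain the words seen at least $2M$ times and the contexts seen at least $2p_0P'$ times. The *profile* $\hat\Phi(Q)$ of a retained word lists the average label on $Q\cap Q'$ for each retained context $Q'$. Choose a maximal set of retained words whose profiles are pairwise more than $\delta$ apart in $\|\cdot\|_\infty$. These *centres* are the tokens of $v$. Assign each retained word to a centre whose profile is within $\delta$ of its own, and assign $\perp$ to everything else.

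*Sampling.* For large $C_1$, Chernoff and Hoeffding bounds give the following at all nodes, with probability at least $1-\eta$.

- Retained words have probability at least $M/P'$, and the others at most $4M/P'$.
- Retained contexts have probability at least $p_0$, and the others at most $4p_0$.
- Each profile entry is within $\delta/20$ of $\mathbb E[f^*\mid Q,Q']$, because the expected number of examples in $Q\cap Q'$ is at least $p_0M$.

The discarded words thus have total probability at most $4dn^sM/P'\le\rho^{-C_1}M/P$. The discarded contexts of a node have total probability at most $1/(2\kappa)$.

*Profiles determine the hidden variable.* By induction, the diameter of $z_v$ on a word is at most

$$2B_v\sum_i3\kappa\delta W_{vi}\le\kappa\delta W_v\le\rho.\tag{S2}$$

The same holds at the siblings. For retained contexts define $\Phi_{Q'}(a)=\mathbb E[G_v(a,U_v)\mid Q']$.

Given $a\neq b$, the event in Eq. (4) has probability greater than $\rho+1/(2\kappa)$, so it meets a retained context. On that context, the quotient $(G_v(a,U_v)-G_v(b,U_v))/|a-b|$ varies by at most $\kappa(s\rho)^\gamma\le1/(2\kappa)$. Therefore

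$$\frac{|a-b|}{2\kappa}\le\|\Phi(a)-\Phi(b)\|_\infty\le\kappa|a-b|.\tag{S3}$$

Let $\bar z_Q=\mathbb E[z_v\mid Q]$. We have $\mathbb E[f^*\mid Q,Q']=\mathbb E[\Phi_{Q'}(z_v)\mid Q]$. In the Taylor expansion of $\Phi_{Q'}$ at $\bar z_Q$, the linear term has mean zero, and the remainder is at most $\kappa\rho^{1+\gamma}\le\delta/20$. Hence

$$\|\hat\Phi(Q)-\Phi(\bar z_Q)\|_\infty\le\delta/10.$$

Let $a_c$ be the value of $\bar z_Q$ at the centre $c$. By Eq. (S3), every word assigned to $c$ has $|\bar z_Q-a_c|\le2.4\kappa\delta$. With Eq. (S2), the radius of the token is at most $\kappa\delta W_v+2.4\kappa\delta\le3\kappa\delta W_v$. The points $a_c\in[-\kappa,\kappa]^m$ are $0.8\delta/\kappa$-separated, so there are at most $n$ of them. This closes the induction. ∎

### D.2 Probes and charts

Run Lemma D.1 with $\rho_0=\kappa^{-5/\gamma}$. Let $v$ be an internal node other than the root. For each tuple $Q'$ of tokens of its siblings, draw an independent vector $\xi_{Q'}$ uniformly from $[-1,1]^K$. Set $\psi_v=\xi_{Q'}$ on $Q'$, and $\psi_v=0$ if a sibling carries $\perp$. Then

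$$\mathbb E_x[f^*\psi_v\mid x_v]=\varphi_v(z_v),\qquad\varphi_v(a)=\mathbb E_x[G_v(a,U_v)\psi_v].\tag{S4}$$

**Lemma D.2.** *For some $\kappa_1=\mathrm{poly}$ with $\kappa_1\ge\kappa$, with probability $1-O(\eta)$ all these maps satisfy $\|\varphi_v\|_{C^r}\le\kappa_1$ and $\sigma_{\min}(D\varphi_v)\ge1/\kappa_1$ on $D_v$.*

*Proof.* The first bound follows from $\|G_v\|_{C^r}\le\kappa$. Fix $a$ in the interior of $D_v$ and a unit vector $e$. Letting $b\to a$ in Eq. (4) shows that $|\partial_eG_v(a,U_v)|\ge1/\kappa$ with probability at least $1/\kappa$.

This event meets a tuple $Q'$ of probability at least $1/(4\kappa n^s)$. On $Q'$ the derivative varies by at most $\kappa(2s\rho_0)^\gamma\le1/(2\kappa)$. The coefficient of $\xi_{Q'}$ in $D\varphi_v(a)e$ therefore has modulus at least $1/\mathrm{poly}$. Conditioning on the other vectors gives $\mathbb P(|D\varphi_v(a)e|\le\zeta)\le(\mathrm{poly}\cdot\zeta)^K$. Apply (F5) with parameter $(a,e)$, and take a union bound over $v$. ∎

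At the leaves put $\varphi_v(a)=(a,0)\in\mathbb R^K$. At the root put $\psi_v=1$ and $\varphi_v(a)=a_1$. The student will estimate $T_v^*=\varphi_v(z_v)$ at every node. In particular, $T^*_{\rm root}=f^*$.

Keep the probes fixed and run Lemma D.1 again, with $\rho=\kappa_1^{-A}$ for a large constant $A$. From now on, tokens and words refer to this second run. Exponents in expressions $\kappa_1^C$ will not depend on $A$, whereas "poly" may.

Take $M=\mathrm{poly}$ large enough. With probability at least $1-\eta$, averaging $f^*\psi_v$ over fresh examples gives, for every token $c$, a vector $\hat\varphi_c$ with

$$|\hat\varphi_c-\varphi_v(a_c)|\le2\kappa_1\rho.$$

At the leaves, $\varphi_v(a_c)$ is known. The probability that some node carries $\perp$ is at most $\mathrm{poly}/P$. We condition on the success of all steps so far.

The following objects are used only in the analysis. Let the columns of $N_c$ be an orthonormal basis of the orthogonal complement of the range of $D\varphi_v(a_c)$. Put

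$$A_c=[D\varphi_v(a_c),\,N_c],\qquad|q|_c=|A_c^{-1}q|.$$

This *chart norm* is within a factor $\kappa_1$ of the Euclidean norm. At the root we use the absolute value instead.

Apply (F4) to $(a,b)\mapsto\varphi_v(a)+N_cb$ at $(a_c,0)$, and let $\theta_c$ consist of the first $m$ components of the inverse. On balls of radius $\kappa_1^{-C}$ around $a_c$ and $\varphi_v(a_c)$, we have $\theta_c\circ\varphi_v=\mathrm{id}$, $\|\theta_c\|_{C^r}\le\kappa_1^C$ and

$$|\varphi_v(a)-\varphi_v(a')|_c\le2|a-a'|,\qquad|\theta_c(q)-\theta_c(q')|\le2|q-q'|_c.\tag{S5}$$

### D.3 A smoother for arbitrary designs

The estimated hidden variables need not have a density, so we need a regression method that works for any distribution.

**Lemma D.3.** *Let $\pi$ be a measure of total mass at most $2$, positive on each point of a finite subset $\mathcal T$ of a unit cube in $\mathbb R^{sK}$. Let $\tau\in(0,1/2)$. In time $(|\mathcal T|/\tau)^C$ one can compute a symmetric kernel $S(q,q')$ with $S(q,q)\le2/\tau$, whose operator on $L^2(\pi)$ satisfies $0\preceq S\preceq I$.*

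*Moreover, suppose that a set $\mathcal M$ can be covered by $\Lambda w^{-t}$ balls of radius $w$ for every $w\le1$, where $\Lambda\ge1$. Then every $\Gamma\in C^r(\mathbb R^{sK})$ satisfies*

$$\|\Gamma-S\Gamma\|_\pi^2\le C\|\Gamma\|_{C^r}^2\Big(\Lambda\tau^{2r/t}\log\frac1\tau+\int\operatorname{dist}(q,\mathcal M)^{2r}\,d\pi\Big).\tag{S6}$$

*Proof.* Let $w_0$ be the power of $2$ in $(\tau^{1/t}/2,\tau^{1/t}]$, and put $\lambda=\tau^{1+sK/t}$. Visit the dyadic cubes of sides $w_0,2w_0,\dots,1$, smallest first. Each cube collects some of its still unassigned points into a *piece*, as follows.

In a cube of side $w$, let $\phi(q)$ list the monomials of degree at most $\lfloor r\rfloor$ in $(q-\text{centre})/w$. Start with the set $X$ of its unassigned points, and define

$$\Sigma_X=\lambda I+\sum_{q\in X}\pi(q)\phi(q)\phi(q)^\top,\qquad X'=\{q\in X:\phi(q)^\top\Sigma_X^{-1}\phi(q)\le1/\tau\}.$$

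If $\det\Sigma_{X'}\ge\frac12\det\Sigma_X$, the piece is $X'$. Otherwise replace $X$ by $X'$ and repeat.

The eigenvalues of $\Sigma_X^{-1}\Sigma_{X'}$ lie in $(0,1]$, so

$$\frac{\pi(X\setminus X')}{\tau}\le\operatorname{tr}\big(I-\Sigma_X^{-1}\Sigma_{X'}\big)\le\log\frac{\det\Sigma_X}{\det\Sigma_{X'}}.$$

The log-determinant ranges over an interval of length $C\log(1/\tau)$. The procedure therefore stops after $C\log(1/\tau)$ steps, and leaves unassigned a mass of at most $C\tau\log(1/\tau)$ in the cube. At the last step all the eigenvalues are at least $1/2$, so $\phi^\top\Sigma_{X'}^{-1}\phi\le2/\tau$ on the piece.

Put $S(q,q')=\phi(q)^\top\Sigma_{X'}^{-1}\phi(q')$ if $q$ and $q'$ lie in the same piece $X'$, and $S(q,q')=0$ otherwise. On each piece this is ridge regression, so $0\preceq S\preceq I$. Comparing the ridge objective with its value at the Taylor polynomial of $\Gamma$ bounds the squared error on the piece by

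$$C\|\Gamma\|_{C^r}^2\big(w^{2r}\pi(X')+\lambda\big).$$

We sum these bounds, omitting the factor $C\|\Gamma\|^2_{C^r}$.

- The terms $\lambda$ add up to at most $C\tau$.
- The points never assigned contribute at most $C\tau\log(1/\tau)$.
- The pieces of side $w_0$ contribute at most $2\tau^{2r/t}$.
- A point assigned at side $w>w_0$ and farther than $w$ from $\mathcal M$ has $w^{2r}\le\operatorname{dist}(q,\mathcal M)^{2r}$.
- The other points assigned at side $w>w_0$ were left over by at most $C\Lambda w^{-t}$ cubes of side $w/2$. They contribute at most $C\Lambda w^{2r-t}\tau\log(1/\tau)$.

Since $2r<t$, the last terms form a geometric series dominated by the smallest $w$. This gives Eq. (S6). ∎

### D.4 One round of refinement

A round starts from a predictor $f_{\rm old}$ with $|f_{\rm old}|\le\kappa$ and uses $P''$ fresh examples per level. From the leaves upwards, it builds estimates $T_v(x_v)$ of $T_v^*$ on $\{c_v\ne\perp\}$. At the root, $T_v$ is built on the union of all words. Below the root, $T_v$ takes values in $P^{-1}\mathbb Z^K$. At a leaf it is $T_v^*$ rounded to this grid.

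**The update.** Fix an internal node $v$ and a word $Q=(c_1,\dots,c_s)$ assigned to a token $c$, or any word at the root. Write $T=(T_{v1},\dots,T_{vs})$, and define $T^*$ likewise. Let $\mathcal T$ be the set of grid points in the unit cube centred at $(\hat\varphi_{c_1},\dots,\hat\varphi_{c_s})$. The reset described below ensures that $T\in\mathcal T$ on $Q$. For $q\in\mathcal T$, let $I_q$ be the indicator of $Q\cap\{T=q\}$, and put $\pi_0(q)=\mathbb E_xI_q$. By Eq. (S4),

$$b(q):=\mathbb E_x[T_v^*I_q]=\mathbb E_x[f_{\rm old}\psi_vI_q]+\mathbb E_x[(f^*-f_{\rm old})\psi_vI_q].\tag{S7}$$

The student can estimate $\pi_0$ and the first term without labels, by simulating inputs. Put $\nu=1/(P|\mathcal T|)$. With $P^C$ simulated inputs, it obtains both within $\nu$ for all $q$, except with probability $1/P$. Adding $2\nu$ to its estimate of $\pi_0$ gives weights $\pi$ with

$$\pi_0+\nu\le\pi\le\pi_0+3\nu.$$

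It estimates the second term of Eq. (S7) by its average over the $P''$ examples. Let $\hat b$ be the sum of the two estimates. With $S$ from Lemma D.3, it sets on $Q$

$$\tilde T_v=\sum_qS(T,q)\,\hat b(q).$$

At the root, $T_v$ is $\tilde T_v$ clipped to $[-\kappa,\kappa]$. The new predictor $f_{\rm new}$ equals $T_{\rm root}$ where this is defined, and $0$ elsewhere.

At other nodes, $\tilde T_v$ is reset to $\hat\varphi_c$ wherever $|\tilde T_v-\hat\varphi_c|>\kappa_1^4\rho$, and is then rounded to give $T_v$. A reset does not increase the error in the chart norm, which is at least $(\kappa_1^3-3)\rho$ before the reset and at most $3\kappa_1^2\rho$ after it. In addition, we always have

$$|T_v-T_v^*|\le\kappa_1^5\rho.\tag{S8}$$

**Inherited error.** Put $e_v=|T_v-T_v^*|_{c_v}$ where $T_v$ is defined, and $e_v=0$ elsewhere. Write $\|\cdot\|_Q$ for the $L^2$ norm restricted to $Q$. Vectors attached to $v$ are measured in the chart norm of $c$. Define

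$$\Gamma(q_1,\dots,q_s)=\varphi_v\big(g_v(\theta_{c_1}(q_1),\dots,\theta_{c_s}(q_s))\big).$$

Extend $\Gamma$ to $\mathbb R^{sK}$ with a smooth cutoff at scale $\kappa_1^{-C}$, so that $\|\Gamma\|_{C^r}\le\kappa_1^{C'}$. For large $A$, Eq. (S8) keeps all the arguments below in the region where the cutoff equals $1$ and Eq. (S5) holds. On $Q$ we then have $\Gamma(T^*)=T_v^*$ and

$$|\Gamma(T)-T_v^*|_c\le4B_v\sum_ie_{vi}.\tag{S9}$$

**Approximation error.** Let $\mathcal M=\prod_i\varphi_{vi}(D_{vi})$. It is a Lipschitz image of a $t$-dimensional box, so it satisfies the covering condition with $\Lambda=\mathrm{poly}$. Since $T^*\in\mathcal M$, Eq. (S8) gives

$$\operatorname{dist}(T,\mathcal M)^{2r}\le(s\kappa_1^5\rho)^{2\gamma}\,\kappa_1^2\sum_ie_{vi}^2.$$

When Eq. (S6) is applied to the components of $A_c^{-1}\Gamma$, this term is multiplied by $\kappa_1^C$. We now fix $A$ so large that the resulting coefficient of $\sum_ie_{vi}^2$ is at most $1$. The measure $\pi-\pi_0$ has mass at most $3/P$, and $\mathcal T$ is at bounded distance from $\mathcal M$. Hence

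$$\|\Gamma-S\Gamma\|_\pi\le\sum_i\|e_{vi}\|_Q+\mathrm{poly}\cdot\Big(\tau^{2r/t}\log\frac1\tau+\frac1P\Big)^{1/2}.\tag{S10}$$

**Bias.** Condition on the lower levels and on a successful simulation. The mean of $\tilde T_v$ over the $P''$ examples is $(Sh)(T)$, where $h=\mathbb E\hat b/\pi$. The vector $\pi(h-\Gamma)$ differs from $b-\pi_0\Gamma$ by at most $\mathrm{poly}\cdot\nu$ at each point. Since $\pi\ge\max(\pi_0,\nu)$, Jensen's inequality gives

$$\|h-\Gamma\|_\pi\le\|T_v^*-\Gamma(T)\|_Q+\mathrm{poly}\cdot P^{-1/2}.$$

The operator $S$ acts identically on all components, so it commutes with $A_c^{-1}$. It is therefore a contraction in the chart norm, although the student does not know this norm. Using $\pi_0\le\pi$ and the triangle inequality,

$$\|(Sh)(T)-T_v^*\|_Q\le2\|\Gamma(T)-T_v^*\|_Q+\|\Gamma-S\Gamma\|_\pi+\mathrm{poly}\cdot P^{-1/2}.\tag{S11}$$

**Variance.** Since $S^2\preceq S$, we have $\|S(\cdot,q)\|_\pi^2\le S(q,q)\le2/\tau$. The examples are independent, so

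$$\mathbb E\|\tilde T_v-(Sh)(T)\|_Q^2\le\mathrm{poly}\cdot\frac{\epsilon(f_{\rm old})}{\tau P''}.\tag{S12}$$

**Propagation to the root.** Let $E_v^2=\mathbb E\|e_v\|_2^2$, with the expectation over the randomness of the round. Rounding adds at most $\mathrm{poly}/P$ to the error. Failed simulations add at most $\mathrm{poly}/P$ to its mean square, because $e_v\le\mathrm{poly}$ always. The words are disjoint, and there are poly many. Combining Eqs. (S9)–(S12) by Minkowski's inequality gives

$$E_v\le9B_v\sum_iE_{vi}+\omega,\qquad\omega^2=\mathrm{poly}\cdot\Big(\tau^{2r/t}\log\frac1\tau+\frac{\epsilon(f_{\rm old})}{\tau P''}+\frac1P\Big).$$

At the leaves, $E_v\le\omega$. Since $W_v\ge10sB_vW_{vi}$ and $W_v\ge10$, induction gives $E_v\le W_v\omega$. Thus $E_{\rm root}\le\kappa\omega$. Adding the inputs that carry a $\perp$, we obtain for some $\kappa_2=\mathrm{poly}$

$$\mathbb E\big[\epsilon(f_{\rm new})\mid f_{\rm old}\big]\le\kappa_2\Big(\tau^{2r/t}\log\frac1\tau+\frac{\epsilon(f_{\rm old})}{\tau P''}+\frac1P\Big).\tag{S13}$$

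### D.5 Iteration

Start from the zero predictor and perform $\lceil\log_2P\rceil$ rounds, with

$$P''=\Big\lfloor\frac{P}{L\lceil\log_2P\rceil}\Big\rfloor,\qquad\tau=\frac{2\kappa_2}{P''}.$$

We have $\tau<1/2$ because $P$ is large. The coefficient of $\epsilon(f_{\rm old})$ in Eq. (S13) is $1/2$. The final predictor therefore satisfies

$$\mathbb E\,\epsilon\le\frac{\kappa^2}{P}+2\kappa_2\Big(\tau^{2r/t}\log\frac1\tau+\frac1P\Big)\le\mathrm{poly}\cdot P^{-2r/t}\log^2P.$$

Markov's inequality and $1/\eta\le\kappa$ give the stated error bound.

Each round stores, for every node and word, a table indexed by the $O(P^{sK})$ points of $\mathcal T$. Its predictor is evaluated by one pass through the tree, without reference to earlier rounds. The simulations and the linear algebra thus take time $(\kappa P)^C$. ∎

## E Proof of Theorem 5.1

Condition on the subspace $V$, and let $\Pi$ be the orthogonal projection onto its complexification. Let $h(x)$ be the sum of the first components of the hidden variables at the children of the root. Fix $0<\gamma<\min(1,\alpha/2-1)$, and put

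$$N=\big\lceil(P^{1/d}\log P)^{1/\gamma}\big\rceil,\qquad\omega=N^{1+\gamma}.$$

We first show that $\|\Pi e^{i\omega h}\|_2\to0$ in probability.

**The gradient of $h$ is spread over $\mathbb R^d$.** For each first-layer node $v$, let $n_v=\partial h/\partial z_v\in\mathbb R^m$. Call $x$ *good* if its first-layer patches are pairwise $\zeta$ apart and all $|n_v|\ge\zeta$ at $x$.

Each $n_v$ is a row of a product of $L-2$ square Jacobian blocks. By (F1) and (F3), the second condition fails with a probability that tends to zero with $\zeta$, uniformly in $x$.

Now fix $x$, and condition on the upper layers and on the values of the first-layer fields at the patches of $x$. This determines the $n_v$. If $x$ is good, (F1) shows that the matrices $Dg_v(x_v)$ contain independent Gaussian noise of a strength depending only on $\zeta$. Since $\nabla_{x_v}h=Dg_v(x_v)^\top n_v$, the conditional density of $\nabla h(x)$ is then bounded by a constant $C_\zeta$.

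**Local Fourier expansion.** Split $[0,1]^d$ into $N^d$ equal cells $Q$ with centres $x_Q$. The functions $e_{Q,k}=N^{d/2}\mathbf 1_Qe^{2\pi iNk\cdot x}$, $k\in\mathbb Z^d$, form an orthonormal basis. For $A\ge1$, let $\mathcal I$ be the random set of pairs $(Q,k)$ such that $x_Q$ is good and

$$\big|k-N^\gamma\nabla h(x_Q)/(2\pi)\big|_\infty\le A.$$

Let $H$ be the projection of $e^{i\omega h}$ onto the basis functions indexed by $\mathcal I$.

Almost surely, $h\in C^{1+\gamma'}$ for some $\gamma'>\gamma$. On each cell, $e^{i\omega h}$ is therefore within $o(1)$ of a plane wave with wavevector $\omega\nabla h(x_Q)$, uniformly over the cells. The Fourier coefficients of that wave are products of sinc functions, so at most a fraction $C/A$ of its energy lies outside the window above. Hence

$$\limsup_{P\to\infty}\mathbb E\|e^{i\omega h}-H\|_2^2\le C/A+\delta(\zeta),$$

where $\delta(\zeta)$ accounts for the cells whose centres are not good, and tends to $0$ with $\zeta$.

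By the density bound, each pair belongs to $\mathcal I$ with probability at most $C_{\zeta,A}N^{-\gamma d}$. The Cauchy–Schwarz inequality and $\|H\|_2\le1$ give

$$\mathbb E\|\Pi H\|_2^2\le\mathbb E\sum_{(Q,k)\in\mathcal I}\|\Pi e_{Q,k}\|_2^2\le C_{\zeta,A}N^{-\gamma d}\dim V\longrightarrow0.$$

Letting $A\to\infty$ and $\zeta\to0$ proves the claim.

**The last layer.** With probability tending to one, $\cos\omega h$ or $\sin\omega h$ is thus at distance at least $1/2$ from $V$. Condition on all layers below the root and suppose that the cosine is; the sine is treated identically. Put $R=R_{\rm root}$, and let $u_{i,1}$ denote the first coordinate of the $i$-th slot. The function

$$\phi(u)=\chi(u/R)\cos\Big(\omega\sum_iu_{i,1}\Big)$$

has $\|\phi\|_{\mathcal H}\le C_R\,\omega^{(t+\alpha)/2}$. By (F1),

$$f^*\overset{\rm law}=f_0+\xi\,C_R^{-1}\omega^{-(t+\alpha)/2}\cos\omega h,$$

with $\xi$ a standard Gaussian independent of $f_0$. Project onto the direction of $(I-\Pi)\cos\omega h$. This shows that

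$$\operatorname{dist}(f^*,V)\ge\frac{|\xi-\xi_0|}{2C_R}\,\omega^{-(t+\alpha)/2}$$

for some $\xi_0$ independent of $\xi$. Since $R$ is almost surely finite, $\omega^{t+\alpha}\epsilon$ is bounded away from zero in probability.

Every achieved exponent therefore satisfies $\beta\le(t+\alpha)(1+\gamma)/(\gamma d)$. Letting $\gamma\uparrow\min(1,\alpha/2-1)$ gives the theorem. ∎
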